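# Bounds on algebraic connectivity via k blocks: a Cheeger inequality for every k

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosh and Boyd bound the algebraic connectivity $\lambda_2$ of a graph by a convex problem, which becomes small when the nodes can be permuted within a few blocks. We ask how accurate the best such bound is when $k\ge2$ blocks are allowed. For a connected graph of maximum degree $d$, we show that the error is $O(\sqrt{d\lambda_2}/k)$, whatever the number of nodes. This order is attained for every $k$ and every order of magnitude of $\lambda_2/d$. We also treat the sum $\Sigma_r$ of the $r$ smallest Laplacian eigenvalues, allowing $\exp(r^\theta)$ blocks, where $0<\theta<1$ and $1/\theta$ is not an integer. Over connected graphs with $d/\Sigma_r$ at most a fixed power of $r$, the worst ratio of the bound to the true value tends to the integer $\lceil1/\theta\rceil$ as $r\to\infty$.

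## 1. Introduction

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and maximum degree $d$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots\le\lambda_n\le2d$, and we write $\Sigma_r=\lambda_1+\cdots+\lambda_r$.

Ghosh and Boyd [7] bound the concave functions $\lambda_2$ and $\Sigma_r$ by maximizing them over the convex hull of the Laplacians of a family containing $G$. In each of their examples, the nodes are divided into blocks, and the family is invariant under the group $\mathscr S$ of permutations that preserve every block. The convex hull then contains the *block average*

$$\bar L=\frac1{|\mathscr S|}\sum_{P\in\mathscr S}PLP^T.$$

So the bounds are at least $\lambda_2(\bar L)$ and $\Sigma_r(\bar L)$. Equality holds for the family of graphs with no more edges than $G$ inside each block and between each pair of blocks. Indeed, averaging a matrix in that hull cannot decrease either function, and produces a matrix $\preceq\bar L$. The best bounds available from $k$ blocks are therefore

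$$\bar\lambda(k)=\min\lambda_2(\bar L)\ge\lambda_2,\qquad \bar\Sigma_r(k)=\min\Sigma_r(\bar L)\ge\Sigma_r,$$

where the minima are over partitions of $V$ into at most $k$ blocks. Our question is how many blocks are needed to make these bounds accurate.

Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line. In §2 we show that for every $G$, every $k\ge2$, and $2\le j\le n$,

$$\bar\lambda(k)\le\lambda_2\left(1+C\,\frac jk\sqrt{\frac d{\lambda_j}}\right).\tag{1}$$

In particular,

$$\bar\lambda(k)\le\lambda_2+C\,\frac{\sqrt{d\lambda_2}}k.\tag{2}$$

Thus $O(\delta^{-1}\sqrt{d/\lambda_2})$ blocks give relative error $\delta\le1$, however large the graph is.

Since an eigenvector is a critical point of the Rayleigh quotient, one might expect an error of order $1/k^2$. In §3 we show that (2) cannot be improved. For every $k\ge2$ and $0<\epsilon\le1$, there is a connected simple graph, possibly of large degree, with

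$$c\epsilon\le\frac{\lambda_2}d\le\epsilon,\qquad\bar\lambda(k)\ge\lambda_2+c\,\frac{\sqrt{d\lambda_2}}k.\tag{3}$$

Sums of eigenvalues, treated in §4, behave differently. For each integer $p\ge1$ and each $\delta>0$ there is a constant $C_{p,\delta}$ such that, for every $G$ and $2\le r\le n$,

$$\bar\Sigma_r(k)\le(p+\delta)\Sigma_r\quad\text{whenever}\quad\log k\ge C_{p,\delta}\,r^{1/p}\log(r+d/\Sigma_r).\tag{4}$$

On the other hand, the hypercube of dimension $r-1\ge2p+2$ has $d/\Sigma_r=1/2$ and, for every $k$,

$$\bar\Sigma_r(k)\ge(p+1)\left(1-\frac{e^2(1+\log k)^p}r\right)\Sigma_r.\tag{5}$$

Now fix $b\ge0$ and $0<\theta<1$, with $1/\theta$ not an integer. Using (4) with $p=\lceil1/\theta\rceil$ and (5) with $p=\lfloor1/\theta\rfloor$, we obtain

$$\lim_{r\to\infty}\ \sup_{G:\ n\ge r,\ d/\Sigma_r\le r^b}\frac{\bar\Sigma_r(\lfloor e^{r^\theta}\rfloor)}{\Sigma_r}=\left\lceil\frac1\theta\right\rceil.\tag{6}$$

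### 1.1. Previous work

Upper bounds from partitions are a classical use of eigenvalue interlacing; see Haemers [8]. For two blocks their accuracy is governed by the discrete Cheeger inequality [1,13], which gives the case $k=2$ of (2). Kwok, Lau, Lee, Oveis Gharan and Trevisan [9] strengthened that inequality using $\lambda_j$. Their theorem, stated for the normalized Laplacian, corresponds to the case $k=2$ of (1). We use their approximation of a vector by a step vector, and their idea of weighting levels by the distance to the steps.

The higher-order Cheeger inequalities [10,11] produce $r$ disjoint sets of edge expansion $O(\sqrt{d\lambda_{Cr}\log r})$ in a regular graph. In [10] the index $Cr$ can be replaced by $r$, at the cost of a factor polynomial in $r$. These results concern roughly $r$ blocks. The bound (4) uses many more, but has no square root, no shift of index, and an optimal constant.

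For a given partition, the eigenvalue error has been estimated in terms of how well the partition represents the eigenvectors, both for Markov state models [5] and for graph coarsening [12]. We know of no earlier work that determines the worst-case error of the best partition as a function of $k$.

## 2. Our method

### 2.1. Step vectors

For $h\in\mathbf R^n$, let

$$\mathcal E(h)=h^TLh=\sum_{xy\in E}(h_x-h_y)^2,\qquad\operatorname{Var}(h)=\min_{a}\|h-a\mathbf1\|^2.$$

The matrix $\bar L$ preserves the space of vectors that are constant on blocks, and $h^T\bar Lh=\mathcal E(h)$ on this space. A vector with sum zero that is supported in one block is an eigenvector of $\bar L$. Its eigenvalue is the average degree of the block's nodes plus the edge density inside the block, so it is at least the minimum degree $d_{\min}$. Hence

$$\min\{\mu(k),d_{\min}\}\le\bar\lambda(k)\le\mu(k),\tag{7}$$

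where $\mu(k)$ is the minimum of $\mathcal E(h)/\operatorname{Var}(h)$ over nonconstant vectors with at most $k$ distinct values.

Put $\kappa=(k/j)\sqrt{\lambda_j/d}$. To prove (1), we will show that $\mu(k)\le\lambda_2(1+C/\kappa)$. Let $f$ be an eigenvector for $\lambda_2$. Its positive part satisfies

$$\mathcal E(f_+)\le f_+^TLf=\lambda_2\|f_+\|^2,\tag{8}$$

and the same bound holds for its negative part.

### 2.2. A coarse approximation

The following fact is essentially from [9]. Let $g$ be nonconstant, with $\min g\le0\le\max g$. Then there is a set $A\subset[\min g,\max g]$ of at most $3j$ points, including zero and both endpoints, such that $\rho(y)=\operatorname{dist}(y,A)$ satisfies

$$\|\rho(g)\|^2\le6\,\mathcal E(g)/\lambda_j.\tag{9}$$

To see this, associate with an interval $I$ the vector $g_I=\operatorname{dist}(g,\mathbf R\setminus I)$. Starting from $\min g$, cut the range of $g$ into consecutive intervals with $\|g_I\|^2=3\mathcal E(g)/(j\lambda_j)$, allowing a smaller value for the last one. The vectors $g_I$ have disjoint supports, and $\sum_I\mathcal E(g_I)\le\mathcal E(g)$.

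If there were $2j$ intervals of full size, then $j$ of the vectors would have Rayleigh quotient at most $\lambda_j/3$. An edge meets at most two supports, so the quotient would be at most $2\lambda_j/3$ on their span, which is impossible. Thus there are at most $2j$ intervals. Their endpoints, together with zero, give (9).

### 2.3. Few blocks

We first show that

$$\mu(k)\le C\lambda_2(1+1/\kappa).\tag{10}$$

This proves (1) whenever $\kappa$ is below a fixed constant.

Choose the sign of $f$ so that $g=f_+$ is supported on at most $n/2$ nodes, and take $A$ as in (9). Define

$$\Omega=\{y>0\mid\rho(y)\ge y/(12j)\},\qquad\phi(y)=|\Omega\cap[0,y]|,\qquad v=\phi(g).$$

Since $|A|\le3j$, we have $y/2\le\phi(y)\le y$. So $\|v\|\ge\|g\|/2$, and $\mathcal E(v)\le\mathcal E(g)$ because $\phi$ is 1-Lipschitz. For $0\le a<b$,

$$\phi(b)^2-\phi(a)^2\le24j\int_a^b\rho\le12j(b-a)\big(\rho(a)+\rho(b)+b-a\big).$$

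Summing over edges, and using the Cauchy–Schwarz inequality, (9), and $\lambda_j\le2d$, we get

$$\sum_{xy\in E}|v_x^2-v_y^2|\le12j\Big(\sqrt{2d\,\mathcal E(g)}\,\|\rho(g)\|+\mathcal E(g)\Big)\le Cj\sqrt{d/\lambda_j}\;\mathcal E(g).\tag{11}$$

Let $\ell=k-1$. For $t>0$, let $h^t_x$ be the fraction of the thresholds $t(1+i/\ell)$, $i=1,\dots,\ell$, that lie below $v_x$. Then $h^t$ has at most $k$ values, and

$$\int_0^\infty\|h^t\|^2\,t\,dt\ge\|v\|^2/8.$$

If $N(t)$ thresholds lie in $[a,b)$, then $N(t)\le1+\ell(b-a)/t$. Therefore

$$\int_0^\infty\frac{N^2}{\ell^2}\,t\,dt\le\frac1{\ell^2}\int_0^\infty Nt\,dt+\frac{b-a}\ell\int_0^\infty N\,dt\le\frac{b^2-a^2}{2\ell}+(b-a)^2.$$

We apply this to the values of $v$ on each edge. By (8) and (11), some nonzero $h^t$ satisfies $\mathcal E(h^t)\le C\lambda_2(1+1/\kappa)\|h^t\|^2$. It is supported on at most $n/2$ nodes, so $\operatorname{Var}(h^t)\ge\|h^t\|^2/2$. This gives (10).

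### 2.4. Many blocks

Now suppose that $\kappa$ exceeds a large absolute constant, and set $S=\sqrt\kappa$. The entries of $f$ may range over arbitrarily many orders of magnitude. We keep about $S$ of them, at a relative cost $1/S^2$. Rounding what remains will cost $S^2/\kappa^2$.

*Selecting the scales.* We use the discrete localization identity (see [3,6])

$$\mathcal E(\chi f)-\lambda_2\|\chi f\|^2=\sum_{xy\in E}f_xf_y(\chi_x-\chi_y)^2,\tag{12}$$

where products are entrywise. It follows by expanding $\lambda_2\|\chi f\|^2=(\chi^2f)^TLf$ over the edges.

Let $\psi(t)=\sin(\pi t/S)$ on $[0,S]$, and $\psi=0$ elsewhere. On the set $\{f>0\}$ put $\chi^s_x=\psi(\log f_x-s)$, and let $g^s=\chi^sf_+$. Let $B(s)$ be the contribution to the right-hand side of (12) from edges inside this set, and let $R(s)=|\operatorname{supp}g^s|\,\|g^s\|_\infty^2$. Integrating over $s\in\mathbf R$ gives

$$\int\|g^s\|^2=\frac S2\|f_+\|^2,\qquad\int B\le\frac{\pi^2\lambda_2}{2S}\|f_+\|^2,\qquad\int R\le Se^{2S}\|f_+\|^2.$$

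The second estimate uses $\int\psi'^2=\pi^2/(2S)$, the inequality $ab\log^2(a/b)\le(a-b)^2$, and (8). The third uses $\|g^s\|_\infty\le e^Sf_x$ for $x\in\operatorname{supp}g^s$. Adding the two estimates after normalizing them, we find an $s$ with $g^s\ne0$ and

$$B(s)\le\frac{2\pi^2\lambda_2}{S^2}\|g^s\|^2,\qquad R(s)\le4e^{2S}\|g^s\|^2.$$

Do the same on $\{f<0\}$, and scale the two resulting vectors so that $g=g_+-g_-$ has sum zero and norm one. All other edges make a nonpositive contribution to (12). Hence

$$\mathcal E(g)\le\lambda_2(1+2\pi^2/S^2),\qquad|\operatorname{supp}g_\pm|\,\|g_\pm\|_\infty^2\le4e^{2S}\|g_\pm\|^2.\tag{13}$$

*Flattening.* Take $A$ as in (9) for this $g$, and put $\tau=e^{-2S}$. From each interval $I$ between consecutive points of $A$, remove the two end pieces of length $\tau|I|$. Let $\Omega$ be what remains, and set $\phi(y)=\int_0^y1_\Omega$ and $v=\phi(g)$.

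Then $\mathcal E(v)\le\mathcal E(g)$. On the support of $g_\pm$ we have $|g_x-v_x|\le2\tau\|g_\pm\|_\infty$, so (13) gives $\|g-v\|\le4e^{-S}$. The quadratic form

$$\mathcal X(h)=\mathcal E(h)-\lambda_2\operatorname{Var}(h)$$

is positive semidefinite, and we have shown that

$$\mathcal X(v)\le\lambda_2(2\pi^2/S^2+8e^{-S})\le C\lambda_2/\kappa.$$

*Rounding.* Let $\eta=30jS/k$. Since $k/j\ge\kappa/\sqrt2$, we have $\eta\le1$. In each interval $I$, mark both endpoints, and the points at distances $\tau|I|(1+\eta)^i$, $i\ge0$, from either endpoint, as far as the midpoint. The total number of marks is at most $6j(2+3S/\eta)\le k$.

Move each $g_x$ toward the nearer endpoint of its interval until it reaches a mark $g_x'$, and set $h_x=\phi(g'_x)$. In a removed end piece $h_x=v_x$, and elsewhere $|h_x-v_x|\le\eta\rho(g_x)$. By (9),

$$\|h-v\|^2\le6\eta^2\mathcal E(g)/\lambda_j\le\frac{C\lambda_2}{d\kappa}.$$

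It follows that $\operatorname{Var}(h)\ge1/2$ and

$$\mathcal X(h)\le2\mathcal X(v)+4d\|h-v\|^2\le C\lambda_2/\kappa.$$

Since $h$ has at most $k$ values, $\mu(k)\le\lambda_2(1+C/\kappa)$. This completes the proof of (1).

## 3. Examples

We prove (3) with two constructions, according to the size of $k$.

### 3.1. Paths

Let $h$ have at most $k$ values, spanning an interval of length $R$. In a connected graph, each gap between consecutive values is crossed by an edge. So $\mathcal E(h)$ is at least the sum of the squared gaps, which is at least $R^2/k$. Since $\operatorname{Var}(h)\le nR^2/4$, (7) gives

$$\bar\lambda(k)\ge\frac4{nk}.\tag{14}$$

If $k\le1/\sqrt\epsilon$, take the path on $n=\lceil5/\sqrt\epsilon\rceil$ nodes. It has $d=2$ and

$$4/n^2\le\lambda_2\le\pi^2/n^2\le2/(nk).$$

Together with (14), this proves (3) in this range.

### 3.2. Graphs with many scales

Suppose that $k>1/\sqrt\epsilon$. We first construct a continuous example, and then sample a graph from it. Put

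$$\Delta=\sqrt\epsilon/10,\qquad\ell=\lceil\sqrt{k/\Delta}\rceil,$$

so that $\ell\Delta\ge0.3$. Let $T$ be a large multiple of $\ell\Delta$. On $[0,T]$, take norms and variances of $h$ with respect to $d\nu=e^{-2t}dt$, and use the energy

$$\mathcal E(h)=\frac1{2\Delta}\iint_{|t-s|\le2\Delta}(h(t)-h(s))^2e^{-t-s}\,dt\,ds.$$

Writing $h(t)=e^t\chi(t)$ and expanding, we obtain $\mathcal E(h)=\mathcal D(\chi)+\int q\chi^2dt$, where

$$\mathcal D(\chi)=\frac1{2\Delta}\iint_{|t-s|\le2\Delta}(\chi(t)-\chi(s))^2dt\,ds,\qquad q(t)=\frac1\Delta\int_{|t-s|\le2\Delta}(e^{t-s}-1)\,ds.$$

All variables here range over $[0,T]$. On $[2\Delta,T-2\Delta]$, the function $q$ equals

$$\lambda_0=2\sinh(2\Delta)/\Delta-4\in[2\Delta^2,3\Delta^2].$$

It is at least $\lambda_0$ to the right of this interval, and at least $\lambda_0-1$ to the left.

By adding a constant to $h$, we can arrange that $\int_0^{2\Delta}\chi=0$. Then $\int_0^{2\Delta}\chi^2\le\mathcal D(\chi)/2$, and so

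$$\mathcal E(h)\ge\lambda_0\int\chi^2+\tfrac12\mathcal D(\chi),\qquad\int\chi^2\ge\operatorname{Var}(h).\tag{15}$$

The constant $\lambda_0$ is nearly attained. Let $\chi$ be a combination of the first two sine modes on $[2\Delta,T-2\Delta]$, extended by zero and chosen so that $\int h\,d\nu=0$. Since $\mathcal D(\chi)\le C\Delta^2\int\chi'^2$, this gives a continuous $h$ with

$$\mathcal E(h)/\operatorname{Var}(h)\le\lambda_0+O(T^{-2}).\tag{16}$$

We claim that if $h$ has at most $k$ values, then

$$\mathcal D(\chi)\ge c\,\frac\Delta k\int\chi^2.\tag{17}$$

To show this, divide $[0,T]$ into cells $I_i$ of length $\Delta$. Let $m_i$ and $v_i$ be the mean and variance of $\chi$ at a uniformly distributed point of $I_i$. Then

$$\mathcal D(\chi)\ge\Delta\sum_iv_i+\Delta\sum_i(m_{i+1}-m_i)^2,\qquad\int\chi^2=\Delta\sum_i(m_i^2+v_i).$$

Since $\ell^{-2}\ge\Delta/(4k)$, it suffices to prove that on every run of $\ell$ consecutive cells,

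$$\sum v_i+\sum(m_{i+1}-m_i)^2\ge\frac{\max m_i^2}{5000\,\ell}.\tag{18}$$

Suppose that (18) fails, and scale $h$ so that $\max|m_i|=\max m_i=1$ on the run. Then $\sum|m_{i+1}-m_i|\le1/70$. So every $m_i$ is at least $1/2$, and

$$\sum|\log m_{i+1}-\log m_i|\le1/35\le\ell\Delta/4.$$

The translated cells $I_i+\log m_i$ therefore cover a set of measure at least $\ell\Delta/2$.

Let $Y$ be the set of logarithms of the positive values of $h$. Using $|e^z-1|\ge\frac12\min\{1,|z|\}$, we have for $t\in I_i$

$$|\chi(t)-m_i|\ge\tfrac14\min\{1,\operatorname{dist}(t+\log m_i,Y)\}.$$

Put $\gamma=\ell\Delta/(8k)\le1$. The points within distance $\gamma$ of $Y$ form a set of measure at most $\ell\Delta/4$. Hence

$$\sum v_i\ge\frac\ell4\cdot\frac{\gamma^2}{16}=\frac{\ell^3\Delta^2}{4096\,k^2}\ge\frac1{4096\,\ell}.$$

This contradiction proves (18), and with it (17).

To obtain a graph, divide $[0,T]$ into $n$ intervals of equal $\nu$-measure, and take these as nodes. Let $W(t,s)=\Delta^{-1}e^{t+s}1_{|t-s|\le2\Delta}$. Join each pair of nodes independently, with probability equal to the $\nu\times\nu$ mean of $W/\|W\|_\infty$ over their product. Set

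$$\beta=\frac n{\|W\|_\infty\,\nu([0,T])}.$$

For the matrix $\mathbf EL/\beta$, the ratio of energy to variance of a vector is exactly that of the corresponding step function on $[0,T]$.

With probability tending to one, $\|L-\mathbf EL\|=O(\sqrt{n\log n})=o(\beta)$, by the matrix Bernstein inequality [16]. Since $1\le\int W(t,s)\,d\nu(s)\le5$, all degrees then lie between $(1-o(1))\beta$ and $(5+o(1))\beta$. From (7) and (15)–(17) we conclude that, as $n\to\infty$,

$$\lambda_0-o(1)\le\frac{\lambda_2}\beta\le\lambda_0+O(T^{-2})+o(1),\qquad\frac{\bar\lambda(k)}\beta\ge\lambda_0+c\,\frac\Delta k-o(1).$$

Taking first $T$ and then $n$ large gives a connected graph satisfying (3).

## 4. Bounds for sums of eigenvalues

Rounding $r$ eigenvectors separately takes a number of blocks exponential in $r$. To prove (4), we pass to the $p$th tensor power of the spectral embedding, which multiplies the energy by at most $p$. Each tensor factor can then be compressed to dimension $O(r^{1/p})$.

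For a matrix $H$ with rows $H_x$, $x\in V$, write

$$\mathcal E(H)=\sum_{xy\in E}\|H_x-H_y\|^2=\mathbf{Tr}(LHH^T).$$

Let $\tau_l(H)$ be the sum of all but the $l$ largest eigenvalues of $HH^T$. Equivalently, $\tau_l(H)^{1/2}$ is the Frobenius distance from $H$ to the matrices of rank at most $l$. We call $H$ *$\beta$-spread*, where $\beta>0$, if

$$\tau_l(H)\ge\beta(r-l),\qquad l=0,\dots,r-1.$$

Suppose $H$ is $\beta$-spread. Take any spectral decomposition $HH^T=\sum_i\sigma_iv_iv_i^T$ with $\sigma_i>0$, ordered so that $a_i=\mathcal E(v_i)$ is nondecreasing. It has at least $r$ terms. With $a_0=0$, summation by parts gives

$$\mathcal E(H)=\sum_{l\ge0}(a_{l+1}-a_l)\sum_{i>l}\sigma_i\ge\beta\sum_{i=1}^r\mathcal E(v_i).\tag{19}$$

Fix a small $\delta>0$. In §4.1 and §4.2 we find $D\le C_{p,\delta}r^{1/p}$ and a matrix $H$, each of whose rows is a tensor product of $p$ vectors in $\mathbf R^D$, such that

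$$H\text{ is }(1-4\delta)\text{-spread},\qquad\|H\|_F^2\le2r,\qquad\mathcal E(H)\le(1+\delta)p\,\Sigma_r.\tag{20}$$

In §4.3 we turn $H$ into a partition.

### 4.1. Tensor powers

Let the columns of $F\in\mathbf R^{n\times r}$ be an orthonormal basis for the span of the first $r$ eigenvectors, so that $\mathcal E(F)=\Sigma_r$. For $p=1$ we take $H=F$, so assume $p\ge2$.

No row of $F$ is zero, since the span contains $\mathbf1$. As in [10], we separate lengths from directions:

$$w_x=\|F_x\|^2,\qquad u_x=F_x/\|F_x\|,\qquad c_{xy}=\langle u_x,u_y\rangle.$$

Then $\sum_xw_x=r$, and $\sum_yw_yc_{xy}^2=1$ for each $x$.

The vectors $\sqrt{w_x}\,u_x^{\otimes p}$ have Gram matrix $\bar K_{xy}=\sqrt{w_xw_y}\,c_{xy}^p$. It satisfies

$$0\preceq\bar K\preceq I,\qquad\mathbf{Tr}\,\bar K=r,\qquad\mathbf{Tr}(L\bar K)\le p\,\Sigma_r.\tag{21}$$

Indeed, $I-\bar K$ is the entrywise product of the positive semidefinite matrices $I-FF^T$ and $(c_{xy}^{p-1})$. The last inequality follows edge by edge from $1-t^p\le p(1-t)$ for $|t|\le1$.

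We will need errors that are small compared with

$$\Xi=\mathbf{Tr}\big((I-\bar K)\bar K\big)=\sum_{x,y}w_xw_y(c_{xy}^2-c_{xy}^{2p})\ \ge\ \Xi_0:=\sum_{x,y}w_xw_yc_{xy}^2(1-c_{xy}^2).$$

This quantity may be much smaller than $r$, but only if the rows of $F$ cluster around orthogonal lines. More precisely, we show in the appendix that the basis $F$ can be chosen so that

$$\sum_xw_x\epsilon_x\le40\,\Xi_0,\qquad\text{where }\epsilon_x=1-\sum_iu_{xi}^4.\tag{22}$$

### 4.2. Reducing the dimension

We use a variant of the count sketch [2] and its tensor version [15]. Choose a uniformly random *injection*

$$i\mapsto(\pi_1(i),\dots,\pi_p(i))$$

from $\{1,\dots,r\}$ to $\{1,\dots,D\}^p$. Given all coordinate maps other than $\pi_a$, two distinct indices collide under $\pi_a$ with probability at most $1/D$. (The probability is zero if their other coordinates agree, and $1/D$ otherwise.)

Define $\Gamma_a:\mathbf R^r\to\mathbf R^D$ by $\Gamma_ae_i=\pm e_{\pi_a(i)}$, with all signs independent and uniform. Set

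$$H_x=\sqrt{w_x}\;\Gamma_1u_x\otimes\cdots\otimes\Gamma_pu_x,\qquad K=HH^T,\qquad N=K-\bar K.$$

For any $M\in\mathbf R^{r\times r}$, the mean of $\mathbf{Tr}(\Gamma_aM\Gamma_a^T)$ over the signs is $\mathbf{Tr}\,M$, and its variance is at most

$$2\sum_{i\ne j,\ \pi_a(i)=\pi_a(j)}M_{ij}^2.\tag{23}$$

In particular, $\mathbf EN=0$. We need two second-moment estimates.

First, for every fixed $A\succeq0$,

$$\mathbf E\,(\mathbf{Tr}\,AN)^2\le\big((1+2/D)^p-1\big)(\mathbf{Tr}\,A\bar K)^2.\tag{24}$$

To see this, apply the maps $\Gamma_a$ one at a time, and let $Z_a$ be the trace of $A$ times the Gram matrix after $a$ steps. Then $Z_a=\mathbf{Tr}(\Gamma_aM\Gamma_a^T)$, where $M\succeq0$ depends only on the earlier maps and has trace $Z_{a-1}$. By (23), the conditional mean of $Z_a$ is $Z_{a-1}$, and its conditional second moment is at most $(1+2/D)Z_{a-1}^2$. Iterating gives (24).

Second, with $C_p$ depending only on $p$,

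$$\mathbf E\|N\|_F^2\le C_p\left(\frac1D+\frac r{D^p}\right)\Xi.\tag{25}$$

To show this, fix $x,y$, and put

$$Y_a=\sum_{i\ne j,\ \pi_a(i)=\pi_a(j)}u_{xi}^2u_{yj}^2,\qquad q_{xy}=\sum_{i\ne j}u_{xi}^2u_{yj}^2.$$

By (23),

$$\mathbf EN_{xy}^2\le w_xw_y\Big(\mathbf E\prod_{a=1}^p(c_{xy}^2+2Y_a)-c_{xy}^{2p}\Big).$$

In the expanded product, the terms containing both a factor $c_{xy}^2$ and a factor $Y_a$ have total expectation at most $3^pc_{xy}^2q_{xy}/D$. Comparing $u_xu_x^T-u_yu_y^T$ with its diagonal gives

$$2q_{xy}=\epsilon_x+\epsilon_y+\sum_i(u_{xi}^2-u_{yi}^2)^2\le\epsilon_x+\epsilon_y+2(1-c_{xy}^2).$$

So (22) yields $\sum_{x,y}w_xw_yc_{xy}^2q_{xy}\le41\,\Xi_0$.

The remaining term is $2^p\mathbf E\prod_aY_a$. Draw $i_1,\dots,i_p$ from the distribution $(u_{xi}^2)_i$ and $j_1,\dots,j_p$ from $(u_{yj}^2)_j$, all independently. Then $\mathbf E\prod_aY_a$ is the probability that, for every $a$, the indices $i_a,j_a$ are distinct and collide under $\pi_a$.

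For fixed draws this probability is at most $D^{-p}$. By injectivity, it is zero if all the $i_a$ agree and all the $j_a$ agree. Therefore

$$\mathbf E\prod_aY_a\le p(\epsilon_x+\epsilon_y)D^{-p}.$$

Summing with weights $w_xw_y$ and using (22) again proves (25).

Now take $D$ to be a sufficiently large multiple of $r^{1/p}$, depending on $p$ and $\delta$. By (24), (25) and Markov's inequality, there is an outcome with

$$\|N\|_F^2\le\delta^2\Xi,\qquad|\mathbf{Tr}\,AN|\le\delta\,\mathbf{Tr}\,A\bar K\quad\text{for }A=I,\ L,\ I-\bar K.$$

The last two assertions of (20) follow from (21). For the first, let $Q$ be an orthogonal projection of rank $l<r$, and put $b=\mathbf{Tr}((I-Q)\bar K)\ge r-l$. Direct expansion gives

$$\|\bar K-Q\|_F^2+\Xi=2b-(r-l)\le2b.$$

Consequently,

$$\mathbf{Tr}((I-Q)K)=b+\mathbf{Tr}((\bar K-Q)N)+\mathbf{Tr}((I-\bar K)N)\ge(1-4\delta)b.$$

Minimizing over $Q$ establishes (20).

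### 4.3. Forming the blocks

As in §2.4, we must first limit the number of scales. Let $S=8r/\delta^2$, and choose $s$ uniformly in $[0,S]$. We call the intervals $[s+iS,s+(i+1)S)$ *windows*. For $t$ in the $i$th window, define

$$\phi(t)=\min\{1,\operatorname{dist}(t,s+S\mathbf Z)\}\,e_i\in\ell^2(\mathbf Z).$$

This continuous curve has unit speed on a fraction $2/S$ of the line, and rests at a unit vector elsewhere. Hence

$$\mathbf E\|\phi(t)-\phi(t')\|^2\le2(t-t')^2/S.$$

Put $t_x=\log\|H_x\|$, $\phi_x=\phi(t_x)$, and $H'_x=\phi_x\otimes H_x$, taking $\phi_x=0$ if $H_x=0$. When $0<\|H_y\|\le\|H_x\|$, we have

$$\|H'_x-H'_y\|\le\|H_x-H_y\|+\|H_y\|\,\|\phi_x-\phi_y\|,\qquad\|H_y\|(t_x-t_y)\le\|H_x-H_y\|.$$

An edge with a zero row at one end does not become longer. It follows that

$$\mathbf E\,\mathcal E(H')\le(1+\sqrt{2/S})^2\mathcal E(H),\qquad\mathbf E\big(\|H\|_F^2-\|H'\|_F^2\big)\le\delta^2/2.$$

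The energy is at most $1+\delta$ times its mean with probability at least $\delta/(1+\delta)$. The loss in squared norm exceeds $\delta$ with probability at most $\delta/2$. So we can fix $s$ with

$$\mathcal E(H')\le(1+C\delta)\mathcal E(H),\qquad\|H'\|_F^2\ge\|H\|_F^2-\delta.$$

The Gram matrix of $H'$ is the entrywise product $K\circ W$, where $W_{xy}=\langle\phi_x,\phi_y\rangle$. For a projection $Q$ of rank $l$,

$$\mathbf{Tr}(Q(K\circ W))=\mathbf{Tr}((Q\circ W)K),\qquad0\preceq Q\circ W\preceq I,\qquad\mathbf{Tr}(Q\circ W)\le l.$$

Thus the sum of the $l$ largest eigenvalues has not increased, and $\tau_l(H')\ge\tau_l(H)-\delta$. In particular, $H'$ is $(1-5\delta)$-spread.

Next let $\eta=\delta/(r+d/\Sigma_r)$. Divide each window into $\lceil S/\eta\rceil$ equal parts. Divide the tensor products of $p$ unit vectors in $\mathbf R^D$ into at most $(5p/\eta)^{pD}$ sets of diameter at most $\eta$, using a net in each factor. Classify the nodes with $H_x\ne0$ by the part containing $t_x$ and the set containing $H_x/\|H_x\|$.

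Within each class, replace all rows of $H'$ by one of them, and call the result $H''$. Row $x$ moves by at most $4\eta\|H_x\|$, so

$$\|H''-H'\|_F\le4\eta\sqrt{2r}\le C\delta\min\{1,\sqrt{\Sigma_r/d}\}.$$

In the Frobenius norm, $\tau_l^{1/2}$ is 1-Lipschitz and $\mathcal E^{1/2}$ is $\sqrt{2d}$-Lipschitz. Hence $H''$ is $(1-C\delta)$-spread, and $\mathcal E(H'')\le(1+C\delta)p\,\Sigma_r$.

Rows of $H''$ from different windows are orthogonal. We can therefore choose each eigenvector in (19) to be supported on the nodes of a single window. These eigenvectors lie in the column space of $H''$, so they are constant on classes. We obtain $r$ orthonormal vectors of total energy at most $(1+C\delta)p\,\Sigma_r$, which together use at most $r$ windows.

Take as blocks the classes in those windows, and one more block for all other nodes. The number of blocks is at most

$$1+r\lceil S/\eta\rceil(5p/\eta)^{pD}\le(r+d/\Sigma_r)^{C_{p,\delta}r^{1/p}}.$$

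By Ky Fan's principle, $\Sigma_r(\bar L)$ is at most the total energy of any $r$ orthonormal vectors that are constant on blocks. Replacing $\delta$ by $\delta/(Cp)$ gives (4).

Some dependence on $d/\Sigma_r$ is necessary in (4). For long paths, (14) gives $\bar\Sigma_r(k)\ge4/(nk)$, while $\Sigma_r=O(r^3/n^2)$.

### 4.4. Hypercubes

It remains to prove (5). On the hypercube of dimension $r-1$, the characters of degree $i$ have Laplacian eigenvalue $2i$, so $\Sigma_r=2(r-1)$.

Fix a partition into at most $k$ blocks. Let $J$ be the projection onto vectors constant on blocks, and $\Pi$ the projection onto characters of degree at most $p$. We have $L\succeq2(p+1)(I-\Pi)$. Since $r-1\ge2p+2$, the description of $\bar L$ in §2.1 gives

$$\bar L\succeq JLJ+(r-1)(I-J)\succeq2(p+1)(I-J\Pi J).$$

Therefore

$$\Sigma_r(\bar L)\ge2(p+1)\big(r-\mathbf{Tr}(J\Pi)\big).\tag{26}$$

We bound the trace by the standard hypercontractive argument. For $0<\zeta\le1$, let $T_\zeta$ multiply characters of degree $i$ by $\zeta^i$. The small-set expansion theorem [14, §9.5] says that a set $B$ of density $\beta_B$ satisfies

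$$n^{-1}1_B^TT_\zeta1_B\le\beta_B^{2/(1+\zeta)}.$$

Summing over blocks and using concavity, we get

$$\zeta^p\,\mathbf{Tr}(J\Pi)\le\mathbf{Tr}(JT_\zeta)\le\sum_B\beta_B^{(1-\zeta)/(1+\zeta)}\le k^{2\zeta}.$$

With $\zeta=1/(1+\log k)$, this gives $\mathbf{Tr}(J\Pi)\le e^2(1+\log k)^p$. Substituting in (26) proves (5).

## Appendix

We prove (22). It is a stability statement of the same kind as the orthogonalization of nearly projective measurements in [4]. Replacing $F$ by $FO$, with $O$ orthogonal, does not change $w_x$ or $c_{xy}$. Define

$$\xi_x=\sum_yw_yc_{xy}^2(1-c_{xy}^2),\qquad B_x=\{y\mid c_{xy}^2\ge7/8\}.$$

Then $\sum_xw_x\xi_x=\Xi_0$, and

$$\sum_{y\in B_x}w_yc_{xy}^2\ge1-8\xi_x.\tag{27}$$

Choose centers greedily. Among the remaining nodes, take a node $z$ with least $\xi_z$, and remove all remaining $y$ with $c_{zy}^2\ge1/2$. Let $m_z$ be the total weight $\sum w_y$ removed at that step, and continue until no nodes remain. Since $\sqrt{1-c_{xy}^2}$ satisfies the triangle inequality, the sets $B_z$ of different centers are disjoint. Also,

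$$\sum_zm_z=r,\qquad\sum_zm_z\xi_z\le\Xi_0,\qquad m_z\le1+2\xi_z.$$

The last inequality follows from $t+2t(1-t)\ge1$ on $[1/2,1]$, applied with $t=c_{zy}^2$.

The numbers $a_z=m_z/(1+2\xi_z)$ lie in $[0,1]$, have sum at most $r$, and satisfy

$$\sum_za_z(1-8\xi_z)\ge\sum_zm_z(1-10\xi_z)\ge r-10\,\Xi_0.$$

The polytope $\{0\le a\le1,\ \sum a_z\le r\}$ has integer vertices. So some set $Z$ of at most $r$ centers has $\sum_{z\in Z}(1-8\xi_z)\ge r-10\,\Xi_0$.

For $z\in Z$, restrict the vector $Fu_z$ to $B_z$ and normalize it. Let $U\in\mathbf R^{n\times r}$ have these vectors as columns, padded with zero columns. By (27), $\|U^TF\|_F^2\ge r-10\,\Xi_0$. The singular values of $U^TF$ are at most one, so their sum obeys the same bound. After replacing $F$ by a suitable $FO$, we have $\mathbf{Tr}(U^TF)\ge r-10\,\Xi_0$, and hence

$$\|F-U\|_F^2\le20\,\Xi_0.$$

Each row of $U$ has at most one nonzero entry. Therefore

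$$w_x\epsilon_x\le2w_x(1-\|u_x\|_\infty^2)\le2\|F_x-U_x\|^2,$$

and summing over $x$ gives (22).
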